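# The Exact Cost of Depth for Smooth Neural Networks Trained by (Stochastic) Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou et al. recently showed that a smooth network of depth $L$ and width $m$, trained by gradient descent (GD) or stochastic gradient descent (SGD) from a symmetric initialization, follows kernel regression and attains minimax rates. Their widths, step sizes and error bounds contain a factor $C_\sigma^L$, whose improvement they leave open. We determine the true dependence on depth. Up to factors polynomial in $L$ and $\log m$, the worst-case network–kernel gap at a constant horizon is
$$\frac{\max\{1,\nu\}^L}{\sqrt m}+\frac{\chi^L}{m},$$
where $\chi$ and $\nu$ are explicit Gaussian moments of the activation. The lower bound holds for every admissible activation with a Lipschitz second derivative, and for arbitrarily small step sizes. The optimal base $C_\sigma$ is therefore $\max\{1,\chi,\nu^2\}$, which is $1$ for the sigmoid and about $1.178$ for tanh. We also obtain minimax rates with depth-free step sizes and constants, and prove that for tanh the factor $\chi^L$ in their width condition is optimal.

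## 1 Introduction

The neural tangent kernel (NTK) [3] allows guarantees for kernel regression to be carried over to wide networks. Zhou, Wang, Wagner, Lei, Kloft and Ying [1] did this for deep networks with smooth activations. After $T$ steps of GD with step size $\eta\le C_\sigma^{-L}$, their squared network–kernel gap is at most $C_\sigma^Ld(\eta T)^4/m$ up to logarithms, and minimax rates follow. They name the dependence on depth as an open direction.

There are two reasons to suspect that the exponential is an artifact. For ReLU networks with the same symmetrization, width polynomial in $L$ suffices [2]. Moreover, the symmetrization makes the initial gradients of the first $L-1$ layers vanish, so the limiting kernel is bounded independently of $L$. We therefore ask:

*What is the smallest base $C_\sigma$ for which the network follows kernel regression, and do the minimax guarantees need it?*

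Our contributions are as follows.

- **Matching bounds on the network–kernel gap.** We identify the optimal base for each activation. The two examples named in [1] behave differently: polynomial width suffices for the sigmoid, while tanh needs exponential width.
- **Minimax rates and their width.** We remove the depth from the step size, the iteration count and the rate constant. For tanh, a two-point distribution shows that the remaining factor $\chi^L$ in the width condition cannot be reduced.
- **An obstruction that is invisible at initialization.** On one training point, the linearized tanh network is accurate at width polynomial in $L$, but the network itself is not. Once the last layer moves, the lower layers acquire a gradient of squared norm about $\chi^L/m$. We show that it speeds up training and that later steps cannot undo the gain.

## 2 Related Work

**Sufficient widths.** Factors exponential in depth also appear in [4, 5] for smooth activations. Polynomial dependence is known for ReLU [2, 6], and minimax rates for shallow smooth networks are proved in [7]. These results give sufficient conditions only.

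**Signal propagation and finite-width effects.** Our constants $\chi$ and $\nu$ are the usual susceptibilities of mean-field signal propagation [8, 9, 10], where $\chi>1$ signals exploding gradients. For ReLU networks with depth proportional to width, the NTK can be random and can change in one step [11, 13]. Related experiments for tanh appear in [12]. At fixed depth, the NTK drifts by order $1/m$ [14]. Boix-Adserà and Littwin [15] give tight bounds in the training horizon for abstract lazy models. We know of no earlier matching bounds in depth on the prediction gap of a trained smooth network.

**Borrowed techniques.** We use dual activations [16] and Gaussian conditioning [17]. Our treatment of sparse changes in the activation derivatives follows an idea of [6]. The monotone quantity in our lower bound adapts the normalized margin of Lyu and Li [18].

## 3 Problem Settings

We work in the setting of [1]. The sample $(x_i,y_i)_{i\le n}$ is drawn independently from a distribution $\rho$ on $\mathbb S^{d-1}\times[-1,1]$ with regression function $f_\rho$. The excess risk is $\varepsilon_{\rm risk}(f)=\frac12\|f-f_\rho\|_\rho^2$. Unmarked norms are Euclidean or Frobenius norms, and $Z\sim N(0,1)$.

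### 3.1 Analyzed Model

**Assumption 1.** The activation $\sigma$ is nonconstant and $C^2$, and $\sigma,\sigma',\sigma''$ are bounded.

Put $\phi=\sigma/\sqrt{\mathbb E\sigma(Z)^2}$. For $L\ge2$ and even $m$, the network is
$$o^0=x,\qquad h^\ell=W^\ell o^{\ell-1},\qquad o^\ell=\phi(h^\ell)/\sqrt m,\qquad f_W(x)=a^\top o^L .$$
Define
$$\chi=\mathbb E\,\phi'(Z)^2,\qquad \nu=\mathbb E[Z\phi(Z)\phi'(Z)],\qquad \bar\nu=\max\{1,\nu\},\qquad \kappa=\max\{\chi,\bar\nu^2\}.$$
Integration by parts gives $\nu=\frac12\mathbb E[(Z^2-1)\phi^2]\ge-\frac12$. Hence $|\nu|\le\bar\nu$ and $\kappa=\max\{1,\chi,\nu^2\}$.

For the sigmoid, $\mathbb E\sigma^2\ge\frac14$ and $|\sigma'|\le\frac14$ give $\chi\le\frac14$ and $|\nu|\le\mathbb E|Z|<1$, so $\kappa=1$. For tanh, $0<z\sigma'(z)/\sigma(z)<1$ for $z\ne0$ gives $0<\nu<1$, and the strict Gaussian Poincaré inequality gives $\kappa=\chi>1$. Numerically, $\chi\approx1.178$.

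### 3.2 Learning Algorithms

All initial weights are independent $N(0,1)$, except that row $r+m/2$ of $W^L(0)$ equals row $r$, and $a_{r+m/2}=-a_r$. The vector $a$ is not trained. The update is
$$W(k+1)=W(k)+\eta\sum_i\omega_{k,i}\big(y_i-f_{W(k)}(x_i)\big)\nabla f_{W(k)}(x_i).$$
GD takes $\omega_{k,i}=1/n$. SGD takes $\omega_{k,i}=\mathbf 1\{i=i_k\}$ with independent uniform indices $i_k$. We write $\tau=\eta T$.

### 3.3 Kernel Regression and Regularity Conditions

Let $\widehat\phi(\varrho)=\mathbb E[\phi(Z)\phi(Z')]$ for standard Gaussians with correlation $\varrho$. The initial kernel $K^m(x,x')=\langle\nabla f_{W(0)}(x),\nabla f_{W(0)}(x')\rangle$ has the limit
$$K(x,x')=\varrho\,\widehat\phi\,'(\varrho),\qquad \varrho=\widehat\phi^{\circ(L-1)}(\langle x,x'\rangle).$$
Thus $\|K\|_\infty=K(x,x)=\chi$ at every depth. The kernel iterates use the same weights $\omega_{k,i}$:
$$g_0=0,\qquad g_{k+1}=g_k+\eta\sum_i\omega_{k,i}(y_i-g_k(x_i))K(x_i,\cdot).$$
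Let $\mathbf L$ be the integral operator of $K$ under the input marginal of $\rho$.

**Assumption 2.** For some $\gamma\in[0,1]$ and all $\lambda>0$, $\operatorname{tr}(\mathbf L(\mathbf L+\lambda I)^{-1})\le c_\gamma\lambda^{-\gamma}$.

**Assumption 3.** For some $\beta>0$, $f_\rho=\mathbf L^\beta g$ with $\|g\|_\rho\le B$.

## 4 Overview of Our Results

Write
$$\Lambda=L+\log m,\qquad \Delta=\frac{\bar\nu^L}{\sqrt m}+\frac{\chi^L}{m},\qquad \eta_0=\frac1{2+4\chi},\qquad \tau_n=n^{\frac1{2\beta+\gamma}}.$$

**Theorem 1 (Informal).** *Fix $d$ and $\tau\in[1,2]$, and ignore powers of $\Lambda$. For $m\ge\kappa^L$, the worst-case gap between $f_{W(T)}$ and $g_T$ is of order $\Delta$. For $\bar\nu^{2L}\le m\le\kappa^L$, it is at least of order one for all sufficiently small step sizes.*

The table compares the GD results, omitting powers of $\Lambda$.

| | Zhou et al. [1] | This paper | Optimality of the base |
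|---|---|---|---|
| Step size | $C_\sigma^{-L}$ | $\eta_0$ | depth-free |
| Squared gap | $C_\sigma^Ld\tau^4/m$ | $\kappa^Ld\tau^4/m$ | whenever $\sigma''$ is Lipschitz |
| Excess risk | $C_\sigma^{L(\beta\vee1)}\tau_n^{-2\beta}$ | $\tau_n^{-2\beta}$ | depth-free |
| Width for this risk | $C_\sigma^Ld\tau_n^{2\beta+4}$ | $d(\bar\nu^{2L}\tau_n^{2\beta+4}+\chi^L\tau_n^{\beta+3})$ | for tanh and $\beta>1/2$ |

## 5 Main Results

In each theorem, $A,C_1,c>0$ are suitable constants depending only on $\sigma$, and $m$ exceeds a constant $m_0(\sigma)$.

### 5.1 The Network–Kernel Gap

**Theorem 2 (Upper bound).** *Suppose Assumption 1 holds. With probability at least $1-1/m$ over the initialization, the following holds for GD and SGD, for all samples and index sequences. If $\eta\le1/\chi$, $\tau\ge1$ and*
$$\varepsilon:=\Lambda^A\Big(\tau^2\bar\nu^L\sqrt{d/m}+\tau^3\chi^Ld/m\Big)\le1,$$
*then $\max_{k\le T}\|f_{W(k)}-g_k\|_\infty\le\varepsilon$.*

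**Theorem 3 (Lower bound).** *Suppose Assumption 1 holds and $\sigma''$ is Lipschitz. Let $\rho$ be the point mass at $(x,y)$, so that GD and SGD coincide. Let $1\le\tau\le2$ and $m\ge\Lambda^A\bar\nu^{2L}$. Assume either that $\eta\le C_1^{-L}$, or that $\eta\le\eta_0$ and $m\ge\Lambda^A\kappa^L$.*

1. *If $y=1/\Lambda$, then with probability at least $1/3$,*
$$f_{W(T)}(x)-g_T(x)\ge\Lambda^{-A}\min\{1,\Delta\}.$$
2. *If $y=1$ and $m\le\Lambda^{-A}(\chi/\bar\nu)^{2L}$, then with probability at least $1-1/m$,*
$$f_{W(T)}(x)-g_T(x)\ge c\min\{\Lambda^{-A},\chi^L/m\}.$$

Up to constants and logarithms, Theorem 2 gives the bound of [1, Theorem 3] with any $C_\sigma>\kappa$. Taking $m\approx\Lambda^A\kappa^L$ in Theorem 3 shows that this bound fails for every $C_\sigma<\kappa$, however small the step size.

For tanh, the gap stays above $c\Lambda^{-A}$ at all widths from $\Lambda^A$ to $\chi^L$. At the same widths, $|K^m(x,x)-K(x,x)|\le C\Lambda^3/\sqrt m$ by Lemma 8. The exponential requirement is thus caused by training.

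**Proof sketch.** For the upper bound, we show that the features $o^{L-1}$ are about $\kappa^{L/2}/\sqrt m$-Lipschitz in the lower-layer weights, throughout a neighborhood of the initialization. This controls the drift of the kernel.

For the lower bound, the lower layers initially perform gradient ascent on $K^m(x,x)$, along a gradient of squared norm at least $c\chi^L/m$. When $m\ll\chi^L$, they soon leave the region where we control them. However, the output is almost linear in the displacement of the last layer. The ratio of the output to that layer's path length is therefore almost nondecreasing, and the early gain persists. See Appendices A–C.

### 5.2 Minimax-Optimal Generalization Bounds

**Theorem 4 (Depth-free rate).** *Suppose Assumptions 1–3 hold and $2\beta+\gamma>1$. Take $\eta=\eta_0$ for GD, $\eta=\eta_0\tau_n^{-2\beta}$ for SGD, and $T=\lceil\tau_n/\eta\rceil$. If $n\ge n_0$ and*
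$$m\ge\Lambda^Ad\big(\bar\nu^{2L}\tau_n^{2\beta+4}+\chi^L\tau_n^{\beta+3}\big),$$
*then with probability at least $1-\delta-1/m$,*
$$\mathbb E\,\varepsilon_{\rm risk}(f_{W(T)})\le C'n^{-\frac{2\beta}{2\beta+\gamma}}\log^4(n/\delta).$$
*The expectation is over the SGD indices. The constant $C'$ depends only on $\sigma,\beta,\gamma,B,c_\gamma$, and $n_0$ only on these and $\delta$.*

**Theorem 5 (Risk lower bound for tanh).** *Let $\sigma=\tanh$, $d=2$, $\eta\le\eta_0$, $\tau\ge1$ and $\Lambda^A\chi^L\le m\le\Lambda^{-A}\chi^{2L}$. For GD or SGD and every $n$, there is a noiseless two-point distribution such that, with probability at least $1/3$,*
$$\varepsilon_{\rm risk}(f_{W(T)})\ge\frac1{\Lambda^A\tau}\Big(\frac{\chi^L}m\Big)^4 .$$
*This distribution satisfies Assumptions 2 and 3 for all $\gamma$ and $\beta$, with $c_\gamma=2$ and $B=1$.*

To see the consequence, fix $\beta>1/2$, $\theta<\chi$ and $q>0$. Let $n=\lceil e^{\epsilon L}\rceil$ with $\epsilon$ small, and let $m\approx\Lambda^A\chi^L$. Then $m\ge\theta^Ln^q$ for large $L$. Yet the risk at the horizon of Theorem 4 is at least $\tau_n^{-1}/\mathrm{polylog}(n)$, which misses the minimax rate by a power of $n$. So no condition $m\ge\theta^L\mathrm{poly}(n)$ with $\theta<\chi$ suffices in Theorem 4.

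**Proof sketch.** One point carries nearly all the mass. The other is too rare to be fitted by time $\tau$, and its label is the one that the kernel extrapolates. We compute the first-order effect of the lower layers on this extrapolation and show that it does not vanish. See Appendix D.

## 6 Conclusion

In the setting of [1], each additional layer multiplies the width needed for the kernel approximation by $\max\{1,\chi,\nu^2\}$, up to polynomial factors overall. We have not optimized the powers of $\Lambda$, $d$ or $\tau$. Theorem 5 rules out a better sufficient width condition at the prescribed horizon. It does not show that every narrower tanh network generalizes poorly, and that question remains open.

# Appendix

**Conventions.** The constants $C,c$ depend only on $\sigma$. We write $\tilde O(X)$ for a quantity of norm at most $\Lambda^CX$, with $C$ independent of $A$. We choose $A$ large, then $C_1$, then $m_0$. In particular, $\Lambda$ exceeds any given constant, and $o(1)$ refers to $m\to\infty$. "With high probability" (w.h.p.) means with probability $1-O(m^{-2})$. Standard Gaussian and Bernstein estimates are taken from [21].

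In Theorem 3, the first layer enters only through $W^1x$, so we may take $d=1$. The hypotheses of each theorem then imply $m\ge\Lambda^Ad\bar\nu^{2L}$, which we assume throughout.

## A The Network near Initialization

Let $\Theta=(W^1,\dots,W^{L-1})$, with initial value $\Theta_0$, and let $U=W^L-W^L(0)$. A subscript $\Theta$ indicates evaluation at $\Theta$. Layer quantities without it are evaluated at initialization. Put $o_\Theta=o^{L-1}_\Theta$ and
$$D^\ell=\operatorname{diag}\phi'(h^\ell),\quad J^\ell=\frac{D^\ell W^\ell}{\sqrt m},\quad q_\ell=\|o^\ell\|^2,\quad e^\ell=\frac{o^\ell}{\|o^\ell\|},\quad \xi^\ell=W^\ell e^{\ell-1}.$$
If $o^\ell=0$, let $e^\ell$ be any fixed unit vector.

W.h.p., $\|W^\ell(0)\|_{op}\le3\sqrt m$ for all $\ell$, $\|a\|\le2\sqrt m$ and $\|a\|_\infty\le4\sqrt{\log m}$. We use these bounds without further mention.

Fix an $e^{-\Lambda^2}$-net $\mathcal N$ of the sphere with $\log|\mathcal N|\le2d\Lambda^2$, containing the inputs used in the lower bounds. Replacing an input by its nearest net point changes each $o^\ell$ by at most $C^Le^{-\Lambda^2}\le1/m$. Put
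$$\epsilon=\Lambda^2\sqrt{d/m},\qquad \alpha_\ell=3\Lambda\bar\nu^\ell\epsilon\le\Lambda^{-5}.$$
Given the earlier layers, the neurons of a layer are independent, apart from the pairing in layer $L$. We apply Bernstein's inequality and a union bound over layers and pairs of net points. W.h.p., each average over neurons in Lemmas 6 and 8 then differs from its conditional mean by at most $\epsilon/\sqrt\Lambda$ times the sub-exponential norm of a summand.

**Lemma 6.** *W.h.p., for all $x\in\mathcal N$ and $1\le\ell<L$,*
$$|q_\ell-1|\le\alpha_\ell,\qquad \|D^\ell\|^2/m=\chi+O(\alpha_\ell),\qquad \langle e^\ell,D^\ell\xi^\ell\rangle/\sqrt m=\nu+O(\alpha_\ell).$$

*Proof.* The map $q\mapsto\mathbb E\phi(\sqrt qZ)^2$ is smooth near $1$, fixes $1$, and has derivative $\nu$ there. So $|q_{\ell-1}-1|\le\alpha_{\ell-1}$ implies
$$|q_\ell-1|\le(\bar\nu+1/\Lambda)|q_{\ell-1}-1|+\epsilon .$$
Induction from $q_0=1$ gives the first claim. Up to a factor $1+O(\alpha_\ell)$, the other two quantities are averages of $\phi'(h^\ell_r)^2$ and $\xi_r^\ell\phi(h^\ell_r)\phi'(h^\ell_r)$. Their conditional means are Lipschitz in $q_{\ell-1}$ near $1$. ∎

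Write $f_W(x)=F(U,o_\Theta(x))$, where
$$F(U,o)=\frac{a^\top\phi((W^L(0)+U)o)}{\sqrt m},\qquad \Phi(U,o):=\nabla_UF=\frac{[a\odot\phi'((W^L(0)+U)o)]\,o^\top}{\sqrt m}.$$
The symmetric initialization gives $F(0,o)=0$ for every $o$. With $\Phi_0(x)=\Phi(0,o^{L-1}(x))$, we have $K^m(x,x')=\langle\Phi_0(x),\Phi_0(x')\rangle$.

**Lemma 7.** *If $\|o\|,\|o'\|\le C$ and $\|U\|,\|U'\|\le\sqrt m$, then $\|\Phi(U,o)\|\le C$ and*
$$\|\Phi(U,o)-\Phi(U',o')\|\le C\sqrt{\log m}\,\big(\|U-U'\|/\sqrt m+\|o-o'\|\big),$$
$$\|\nabla_oF(U,o)-\nabla_oF(U',o)\|\le C\sqrt{\log m}\,\|U-U'\|.$$
*In particular, $\|\nabla_oF(U,o)\|\le C\sqrt{\log m}\,\|U\|$.*

*Proof.* The first two bounds follow from the formula for $\Phi$ and the bounds on $a$ and $W^L(0)$. For the third, apply the second to
$$F(U,o)-F(U',o)=\int_0^1\langle U-U',\Phi(U'+u(U-U'),o)\rangle\,du. \qquad∎$$

### A.1 Concentration of the Kernel

**Lemma 8.** *W.h.p., $\|K^m-K\|_\infty=\tilde O(\bar\nu^L\sqrt{d/m}+\kappa^Ld/m)$. For $x,x'\in\mathcal N$ and $\ell<L$, the same bound holds for $|\varrho_\ell-\widehat\phi^{\circ\ell}(\varrho_0)|$, where $\varrho_\ell=\langle e^\ell(x),e^\ell(x')\rangle$. Moreover, $|K^m(x,x)-\chi|\le C\alpha_L$ on $\mathcal N$.*

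*Proof.* We first show that
$$|\varrho_\ell-\widehat\phi(\varrho_{\ell-1})|\le C\alpha_\ell\big(1-|\widehat\phi(\varrho_{\ell-1})|\big)+C\alpha_\ell^2. \tag{1}$$
Write $\alpha=\alpha_\ell$ and $\varrho=\varrho_{\ell-1}$. By Lemma 6, for $j\le\ell$,
$$\|o^j(x)-o^j(x')\|^2=2(1+O(\alpha))(1-\varrho_j)+O(\alpha^2). \tag{2}$$
For $j=\ell$, the left side is an average of terms with sub-exponential norm $O(1-\varrho+\alpha^2)$. Let $s,s'$ be the norms of $o^{\ell-1}(x),o^{\ell-1}(x')$, and let $\zeta_i(s)$ be the orthonormal Hermite coefficients of $\phi(s\,\cdot)$. The conditional mean of this average is
$$\sum_i(\zeta_i(s)-\zeta_i(s'))^2+2\sum_i\zeta_i(s)\zeta_i(s')(1-\varrho^i)=2(1-\widehat\phi(\varrho))+O\big(\alpha(1-\varrho)+\alpha^2\big).$$
Here we used $0\le1-\varrho^i\le i(1-\varrho)$ and
$$\sum_i(1+i)(\zeta_i(s)-\zeta_i(1))^2=\mathbb E(\phi(sZ)-\phi(Z))^2+\mathbb E(s\phi'(sZ)-\phi'(Z))^2\le C\alpha^2 .$$
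Since $1-\widehat\phi(\varrho)\le\chi(1-\varrho)$, we obtain $|\varrho_\ell-\widehat\phi(\varrho)|\le C\alpha(1-\varrho)+C\alpha^2$. This gives (1) in each of the following cases.

- If $\varrho\ge0$, then $1-|\widehat\phi(\varrho)|\ge(1-\zeta_0(1)^2)(1-\varrho)\ge c(1-\varrho)$.
- If $\varrho<0$ and $\phi$ is neither even nor odd, the even and odd parts of $\widehat\phi(\varrho)$ have opposite signs. Hence $|\widehat\phi(\varrho)|\le1-c$.
- If $\varrho<0$ and $\phi$ is even or odd, apply the first case with $o^{\ell-1}(x')$ replaced by its negative.

Each $\Psi_j=\widehat\phi^{\circ j}$ is a power series with nonnegative coefficients summing to one, and $\Psi_j'(1)=\chi^j$. Since $i|u|^{i-1}\le(1-|u|)^{-1}$,
$$|\Psi_j'(u)|\le\min\{\kappa^j,(1-|u|)^{-1}\}.$$
With (1), this yields
$$|\Psi_j(\varrho_\ell)-\Psi_{j+1}(\varrho_{\ell-1})|\le C\alpha_\ell+C\kappa^j\alpha_\ell^2.$$
Indeed, if $1-|\widehat\phi(\varrho_{\ell-1})|$ exceeds a large multiple of $\alpha_\ell^2$, then $1-|u|$ is at least half of it between the two points in (1). Otherwise these points are $O(\alpha_\ell^2)$ apart. Telescoping, and using $\kappa^{L-\ell}\alpha_\ell^2=\tilde O(\kappa^Ld/m)$, proves the claim on $\varrho_\ell$.

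Concentration in the last layer gives $K^m(x,x')=\varrho_{L-1}\widehat\phi\,'(\varrho_{L-1})+O(\alpha_L)$. The function $\widehat\phi\,'$ is Lipschitz because $\phi''$ is bounded. This proves the kernel bounds on the net. Passing to arbitrary inputs changes $K^m$ and $K$ by $\tilde O(1/m)$. ∎

### A.2 A Uniform Jacobian Bound

Put
$$\mu=\Lambda^3\kappa^{L/2}/\sqrt m,\qquad \mathcal B=\{\Theta:\|\Theta-\Theta_0\|\le\Lambda^{-9}/\mu\}.$$
We do not assume that $\mu$ is small.

**Lemma 9.** *W.h.p., for all inputs, all $\Theta\in\mathcal B$ and $1\le i\le j<L$,*
$$\|J_\Theta^j\cdots J_\Theta^{i+1}\|_{op}\le C\Lambda^2\kappa^{(j-i)/2},\qquad \|\partial_\Theta o^j_\Theta\|_{op}\le\Lambda^3\kappa^{j/2}/\sqrt m\le\mu. \tag{3}$$

*Proof. Step 1: fixed sparse perturbations.* A *pattern* is a sequence of deterministic diagonal matrices $E^\ell$, each with at most $\Lambda^{-8}m$ nonzero entries. These entries lie in $\Lambda^{-3}\mathbb Z$ and have modulus at most $2\|\phi'\|_\infty$. There are at most $\exp(Cm\Lambda^{-7}\log\Lambda)$ patterns.

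Fix a pattern, a net point and $i$. Put $\tilde D^\ell=D^\ell+E^\ell$, $\tilde J^\ell=\tilde D^\ell W^\ell/\sqrt m$ and $P_\ell=\tilde J^\ell\cdots\tilde J^{i+1}$, with $P_i=I$. We track three norms:
$$N_\ell=\|P_\ell\|_{op},\qquad R_\ell=\|P_\ell^\top e^\ell\|,\qquad M_\ell=\|P_\ell\|/\sqrt m .$$
Condition on the earlier layers and on $\xi^\ell$. This fixes $P_{\ell-1}$, $\tilde D^\ell$, $e^\ell$ and $e=e^{\ell-1}$. Moreover, $W^\ell=\xi^\ell e^\top+X(I-ee^\top)$ in law, with $X$ standard Gaussian.

Gordon's inequality [19, Proposition 10.1] states that for fixed matrices $D$ and $P$,
$$\mathbb E\|DXP\|_{op}\le\|D\|\,\|P\|_{op}+\|D\|_{op}\|P\|.$$
Second moments also give $\mathbb E\|DXP\|\le\|D\|\|P\|$ and $\mathbb E\|P^\top X^\top v\|\le\|P\|\|v\|$.

As functions of $X$, all three tracked norms are $CN_{\ell-1}/\sqrt m$-Lipschitz. Each therefore exceeds its conditional mean by more than $C\Lambda^{-3}N_{\ell-1}$ with probability at most $e^{-m\Lambda^{-6}}$. This allows a union bound over patterns, net points, $i$ and $\ell$.

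Lemma 6, sparsity and $\|e^\ell\|_\infty\le C/\sqrt m$ give
$$\|\tilde D^\ell\|/\sqrt m\le\sqrt\chi+\Lambda^{-3},\qquad |\langle e^\ell,\tilde D^\ell\xi^\ell\rangle|/\sqrt m\le|\nu|+\Lambda^{-3}.$$
Since $R_\ell,M_\ell\le N_\ell$, we obtain
$$\begin{aligned}
M_\ell&\le\sqrt\kappa\,M_{\ell-1}+C\Lambda^{-3}N_{\ell-1},\\
R_\ell&\le\sqrt\kappa\,R_{\ell-1}+CM_{\ell-1}+C\Lambda^{-3}N_{\ell-1},\\
N_\ell&\le\sqrt\kappa\,N_{\ell-1}+CR_{\ell-1}+CM_{\ell-1}+C\Lambda^{-3}N_{\ell-1}.
\end{aligned}$$
Thus $N_\ell+\Lambda R_\ell+\Lambda^2M_\ell$ starts below $3\Lambda^2$ and grows by a factor of at most $\sqrt\kappa+C/\Lambda$ per layer. Hence $N_j\le C\Lambda^2\kappa^{(j-i)/2}$.

*Step 2: arbitrary perturbations.* Let $\bar x$ be the net point nearest to $x$. Suppose that for all $\ell<L$,
$$\|h_\Theta^\ell(x)-h^\ell(\bar x)\|+\|W^\ell-W^\ell(0)\|\le\Lambda^{-8}\sqrt m. \tag{4}$$
Then at most $C\Lambda^{-10}m$ entries of $D_\Theta^\ell(x)-D^\ell(\bar x)$ exceed $\Lambda^{-3}$ in modulus. Rounding them gives a pattern with $\|J_\Theta^\ell-\tilde J^\ell\|_{op}\le C\Lambda^{-3}$. Expand the product in these differences and apply Step 1 to each intervening block. The total is at most
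$$C\Lambda^2\kappa^{(j-i)/2}(1+C\Lambda^2\Lambda^{-3})^L,$$
which is the first bound in (3). The second follows from the Cauchy–Schwarz inequality and the directional derivative
$$\dot o^j=m^{-1/2}\sum_{i\le j}J_\Theta^j\cdots J_\Theta^{i+1}D_\Theta^i\dot W^io_\Theta^{i-1}.$$

*Step 3: continuation.* Move along the segment from $\Theta_0$ to $\Theta\in\mathcal B$. As long as (4) holds, (3) shows that every feature vector has moved by at most $\Lambda^{-9}$. The left side of (4) is then at most $C\Lambda^{-9}\sqrt m+1$. By continuity, (4) holds on the whole segment. ∎

## B Proofs of the Upper Bounds

**Proof of Theorem 2.** Consider a recursion in the reproducing kernel Hilbert space of $K$, with labels $|b_{k,i}|\le b$ that may change over time:
$$u_0=0,\qquad u_{k+1}=u_k+\eta\sum_i\omega_{k,i}r_{k,i}K(x_i,\cdot),\qquad r_{k,i}=b_{k,i}-u_k(x_i).$$
Since $\eta\chi\le1$, each step increases $\|u_k\|_K^2$ by at most $\eta\sum_i\omega_{k,i}(2r_{k,i}b_{k,i}-r_{k,i}^2)$. Therefore, for $k\le T$,
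$$\|u_k\|_K^2+\frac\eta2\sum_{j<k}\sum_i\omega_{j,i}r_{j,i}^2\le2\tau b^2. \tag{5}$$

Let $\mathcal R$ be the convex set where $\|U\|\le4\sqrt\tau$ and $\|\Theta-\Theta_0\|\le\Lambda\mu\tau^{3/2}$. Because $\varepsilon\le1$, Lemmas 7 and 9 apply on $\mathcal R$. They give
$$\|\nabla_\Theta f_W(x)\|\le C\sqrt{\Lambda\tau}\,\mu,\qquad \nabla_Uf_W(x)-\Phi_0(x)=\tilde O\big(\sqrt{\tau/m}+\mu^2\tau^{3/2}\big).$$
By Lemma 8, for $W,W'\in\mathcal R$, both $\langle\nabla f_W(x),\nabla f_{W'}(x')\rangle$ and its last-layer part are within
$$\varepsilon_1=\tilde O\big(\bar\nu^L\sqrt{\tau d/m}+\tau^{3/2}\kappa^Ld/m\big)$$
of $K(x,x')$. We have $\tau^{3/2}\varepsilon_1\le\varepsilon/\Lambda$. When $\kappa=\bar\nu^2$, this uses $\tau^3\kappa^Ld/m\le(\tau^2\bar\nu^L\sqrt{d/m})^2$.

Let $\tilde g_k$ be the recursion above driven by the network's residuals $r_{k,i}=y_i-f_{W(k)}(x_i)$. Its labels are $y_i-(f_{W(k)}-\tilde g_k)(x_i)$. We show by induction that
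$$W(k)\in\mathcal R,\qquad \|f_{W(k)}-\tilde g_k\|_\infty\le4\tau\varepsilon_1 .$$
Suppose this holds up to time $k<T$. Then (5) with $b=2$ gives $\|\tilde g_{k+1}\|_K^2\le8\tau$ and $\eta\sum_{j\le k}\sum_i\omega_{j,i}|r_{j,i}|\le4\tau$. Hence
$$\|U(k+1)\|^2\le8\tau+16\tau^2\varepsilon_1,\qquad \|\Theta(k+1)-\Theta_0\|\le C\sqrt\Lambda\,\mu\tau^{3/2},$$
so $W(k+1)\in\mathcal R$. Integrating $\nabla f$ along each update segment gives the second claim.

Finally, $\tilde g_k-g_k$ follows the same recursion with $b=4\tau\varepsilon_1$. By (5), its supremum norm is at most $C\tau^{3/2}\varepsilon_1$. The theorem follows. ∎

**Proof of Theorem 4.** We use the kernel bounds of Lin and Rosasco [20, Theorem 5, Propositions 2 and 6], as restated in [1, Appendices B.3 and C]. Under Assumptions 2 and 3, with the stated $\eta$ and $T$ and with $n\ge n_0$, they give
$$\mathbb E\|g_T-f_\rho\|_\rho^2\le C'\tau_n^{-2\beta}\log^4(n/\delta)$$
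with probability at least $1-\delta$. Apart from the parameters in these assumptions, the constants depend on $K$ only through $\|K\|_\infty=\chi$. The width condition and Theorem 2 give $\|f_{W(T)}-g_T\|_\infty\le\tau_n^{-\beta}$. ∎

## C Proof of the Lower Bound on the Gap

From now on, $\sigma''$ is Lipschitz.

### C.1 The Hidden Gradient

Let $V$ be a fixed set of one or two inputs containing $x$. For $v,v'\in V$, define
$$Q_{v'}(o)=\langle\Phi(0,o),\Phi_0(v')\rangle,\qquad H_{v,v'}(\Theta)=Q_{v'}(o_\Theta(v)),\qquad G_{v,v'}=\nabla H_{v,v'}(\Theta_0).$$
Write $G=G_{x,x}$. With $W=W^L(0)$, $o'=o^{L-1}(v')$ and $\bar a=a\odot a\odot\phi'(Wo')$,
$$\nabla Q_{v'}(o)=\frac{\langle\bar a,\phi'(Wo)\rangle}m\,o'+\frac{\langle o,o'\rangle}m\,W^\top\big(\bar a\odot\phi''(Wo)\big). \tag{6}$$
This vector is $\tilde O(1)$. With $\bar a$ and $o'$ fixed, it is $\tilde O(1)$-Lipschitz in $o$, and $\tilde O(m^{-1/2})$-Lipschitz in $W$ near $W^L(0)$.

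The backward vectors of $H_{v,v'}$ are given by $p^{L-1}=\nabla Q_{v'}(o^{L-1}(v))$ and, for $\ell<L$,
$$b^\ell=D^\ell(v)p^\ell,\qquad p^{\ell-1}=\frac{W^{\ell\top}b^\ell}{\sqrt m},\qquad \nabla_{W^\ell}H_{v,v'}=\frac{b^\ell o^{\ell-1}(v)^\top}{\sqrt m}.$$
Also put $b^L=\langle o^{L-1}(v),o'\rangle\,\bar a\odot\phi''(h^L(v))/\sqrt m$, so that the last term of (6) at initialization is $W^\top b^L/\sqrt m$.

Let $\Pi_\ell$ project onto the span of $\{o^\ell(v):v\in V\}$. Condition on $a$ and on the forward passes of $V$. The matrices $W^{\ell+1}(I-\Pi_\ell)$ remain independent projected Gaussian matrices, with paired rows in the last layer. Revealing them from the top down gives
$$p^\ell=\Pi_\ell p^\ell+(I-\Pi_\ell)\Xi^\ell. \tag{7}$$
Here $\Pi_\ell p^\ell$ and $b^{\ell+1}$ are already known when $\Xi^\ell$ is revealed, and $\Xi^\ell\sim N(0,\|b^{\ell+1}\|^2I/m)$. For two choices of $(v,v')$, the cross-covariance is $\langle b^{\ell+1},\tilde b^{\ell+1}\rangle I/m$. The pairing doubles these covariances when $\ell=L-1$.

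Call $V$ *spread* if $\|\Pi_\ell u\|_\infty\le\Lambda\|u\|/\sqrt m$ for all $u$ and $1\le\ell<L$. By Lemma 6, $\{x\}$ is spread.

**Lemma 10.** *W.h.p., $\|G\|^2\ge c\chi^L/m$ and $G_{v,v'}=\tilde O(\mu)$. If $V$ is spread, then also*
$$\nabla H_{v,v'}(\Theta)-G_{v,v'}=\tilde O(\mu^2\|\Theta-\Theta_0\|)\qquad\text{for all }\Theta\in\mathcal B .$$

*Proof.* Since $\phi$ is bounded and nonconstant, $\phi'^2$ is nonconstant, so $\phi'\phi''\not\equiv0$. For $H_{x,x}$, Hoeffding's inequality applied to $\min\{a_r^4,1\}(\phi'\phi'')^2(h_r^L)$ gives $\|b^L\|\ge c$.

By (7) and Lemma 6, the conditional second moment of $\|b^\ell\|$ is at least
$$\|b^{\ell+1}\|^2\|D^\ell(I-\Pi_\ell)\|^2/m\ge(\chi-C\Lambda^{-5})\|b^{\ell+1}\|^2 .$$
Also, $\|b^\ell\|$ is a $C\|b^{\ell+1}\|/\sqrt m$-Lipschitz function of a standard Gaussian vector. Hence $\|b^\ell\|\ge\sqrt\chi(1-1/\Lambda)\|b^{\ell+1}\|$ for all $\ell$, w.h.p. This gives $\|G\|^2\ge\|b^1\|^2/m\ge c\chi^L/m$.

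Lemma 9 gives $G_{v,v'}=\tilde O(\mu)$ and $p^\ell=\tilde O(\kappa^{(L-\ell)/2})$. If $V$ is spread, (7) then gives
$$\|p^\ell\|_\infty=\tilde O(\kappa^{(L-\ell)/2}/\sqrt m).$$
Put $r=\mu\|\Theta-\Theta_0\|$. By Lemma 9, the features move by at most $r$, while $W^\ell$ and $D^\ell$ move by at most $Cr\sqrt m$ in Frobenius norm. So $(D_\Theta^\ell-D^\ell)p^\ell$ and $(J_\Theta^\ell-J^\ell)^\top p^\ell$ are both $\tilde O(r\kappa^{(L-\ell)/2})$. Now unroll
$$p_\Theta^{\ell-1}-p^{\ell-1}=J_\Theta^{\ell\top}(p_\Theta^\ell-p^\ell)+(J_\Theta^\ell-J^\ell)^\top p^\ell,$$
starting from $p_\Theta^{L-1}-p^{L-1}=\tilde O(r)$. By (3), $p_\Theta^\ell-p^\ell=\tilde O(r\kappa^{(L-\ell)/2})$. Each layer's gradient therefore changes by $\tilde O(r\mu)$. ∎

### C.2 The Perturbative Trajectory

**Lemma 11.** *Let $V=\{x,x'\}$ be spread, where $x'=x$ is allowed. Let $0<S\le3$ satisfy $\mu S\le\Lambda^{-6}$, and put $\delta_S=\mu^2S^2+S/\sqrt m$. Suppose $W$ is reached from $W(0)$ by steps*
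$$W(k+1)=W(k)+t_k\nabla f_{W(k)}(x)+t_k'\nabla f_{W(k)}(x'),\qquad \sum|t_k|\le S,\quad \sum|t_k'|\le S\delta_S .$$
*Put $s=\sum_kt_k$ and $z=\sum_{j<k}t_jt_k$. Then*
$$\nabla_\Theta f_W(x)=sG+\tilde O(\mu S\delta_S). \tag{8}$$
*If $\tilde W$ is another such point and $v,v'\in V$, then*
$$\begin{aligned}\langle\nabla_Uf_W(v),\nabla_Uf_{\tilde W}(v')\rangle={}&K^m(v,v')+z\langle G_{v,v'},G\rangle+\tilde z\langle G_{v',v},G\rangle\\&+\tilde O(\mu^2S^2\delta_S)+O\big(S\sqrt{\log m/m}\big).\end{aligned} \tag{9}$$
*Equation (9) remains true if $U$ is multiplied by a number in $[0,1]$.*

Points on an update segment are covered by shortening the last step.

*Proof.* Lemma 7 gives $\|U\|\le CS$. By induction with Lemmas 7 and 9, $\|\nabla_\Theta f\|\le C\sqrt\Lambda\mu S$ and $\|\Theta-\Theta_0\|\le\Lambda\mu S^2$, so $\Theta\in\mathcal B$. It follows that $\nabla_Uf(v)=\Phi_0(v)+\tilde O(\delta_S)$ along the path, and $U=s\Phi_0(x)+\tilde O(S\delta_S)$.

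Next, $F(s\Phi_0(x),o)=\int_0^s\langle\Phi(u\Phi_0(x),o),\Phi_0(x)\rangle\,du$. The $o$-gradient of the integrand is (6) with $v'=x$ and $W=W^L(0)+u\Phi_0(x)$, keeping $\bar a$ fixed. With Lemma 7, this gives
$$\nabla_oF(U,o)=s\nabla Q_x(o)+\tilde O(S\delta_S).$$
Lemmas 9 and 10 now give (8). Summing over the steps gives $\Theta-\Theta_0=zG+\tilde O(\mu S^2\delta_S)$. By Lemma 10,
$$H_{v,v'}(\Theta)=K^m(v,v')+z\langle G_{v,v'},G\rangle+\tilde O(\mu^2S^2\delta_S).$$
In (9), setting both last-layer displacements to zero costs $O(S\sqrt{\log m/m})$. The resulting inner product equals $H_{v,v'}(\Theta)+H_{v',v}(\tilde\Theta)-K^m(v,v')$, plus an inner product of two increments of size $\tilde O(\mu^2S^2)$. ∎

### C.3 The Gain Persists

Let $A_0$ be a large constant, chosen before $A$. For a label $y\in(0,1]$, put $K_0=K^m(x,x)=\chi+o(1)$ and
$$S=\min\Big\{2y,\frac{\Lambda^{-A_0}}\mu\Big\},\qquad \Gamma=\frac{S^2\chi^L}m,\qquad \mathcal E=y\sqrt{\frac{\log m}m}+\frac1\Lambda\Big(\Gamma+\frac{\bar\nu^L}{\sqrt m}\Big).$$
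The error in (9) is $O(\mathcal E)$. Indeed, $\tilde O(\mu^4S^4)$ is at most $\Gamma/\Lambda$ if $\kappa=\chi$, and at most $\bar\nu^L/(\Lambda\sqrt m)$ if $\kappa=\bar\nu^2$.

**Lemma 12.** *Under the hypotheses of Theorem 3, let $X=K_0-\chi+c\Gamma-C\mathcal E$. W.h.p., if $X\ge0$, then $f_{W(T)}(x)-g_T(x)\ge cyX$.*

*Proof.* Write $f_k=f_{W(k)}(x)$, $r_k=y-f_k$, $t_k=\eta r_k$ and $s_k=\sum_{j<k}t_j$. Let $\vartheta_k$ be the inner product of $\nabla f_{W(k)}(x)$ with the average gradient on the $k$-th update segment. Then $r_{k+1}=(1-\eta\vartheta_k)r_k$. We claim that $\eta\vartheta_k\le1$ and
$$\vartheta_k\ge K_0+c\Gamma\,\mathbf 1\{k\ge T/2\}-C\mathcal E\qquad(k<T). \tag{10}$$
Since $T\ge2$, at least a third of the indices satisfy $k\ge T/2$. So (10) gives $r_T\le y(1-\eta\chi)^Te^{-X}$. The kernel residual is $y(1-\eta\chi)^T\ge cy$, and $X=o(1)$, so the lemma follows.

*Early phase.* As long as $s_{k+1}\le S$, Lemma 11 shows inductively that $\vartheta_k\in[\chi/2,2\chi]$ and $cy\le r_k\le y$. Thus all $t_j$, and hence all values of $z$, are nonnegative. Equations (8) and (9) give
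$$\vartheta_k\ge K_0+s_k^2\|G\|^2-C\mathcal E .$$
For $k\ge T/2$, we have $s_k\ge cy\ge cS$. Lemma 10 therefore gives (10) throughout this phase. If $S=2y$, the phase covers all $k<T$.

*Late phase.* Otherwise, let $k_*<T$ be the first index with $s_{k_*+1}>S$, if there is one. Since $S<2y$, we have $m<\Lambda^A\kappa^L$, so the hypothesis gives $\eta\le C_1^{-L}$.

On the ball $\|W-W(0)\|\le3$, each layer map has first derivative at most $C$ and second derivative at most $C\sqrt m$. So the first two derivatives of $f_W(x)$ are at most $\mathsf H=C^Lm$. The quantities $m$, $\mathsf H$ and $1/S$ are now at most exponential in $L$. We choose $C_1$ so that $\eta\mathsf H^2/S\le1/m$.

While the update segments stay in this ball,
$$(1-\eta\mathsf H)\|\nabla f_{W(k)}(x)\|^2\le\vartheta_k\le\mathsf H^2 .$$
Hence $0\le r_k\le y$ and $\sum_kt_k\|\nabla f_{W(k)}(x)\|^2\le2y$. Since $\sum_kt_k\le2y$, the Cauchy–Schwarz inequality bounds the path length by $2$. Each step has length at most $1$, so the segments never leave the ball.

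Put $u_k=\|\nabla_Uf_{W(k)}(x)\|\le C$, and define
$$\pi_k=\sum_{j<k}t_ju_j\le Cy,\qquad \mathsf M_k=f_k/\pi_k .$$
For $j<k_*$, (8) and (9) give $u_j\ge\sqrt{K_0}-C\mathcal E$ and $\|\nabla_\Theta f_{W(j)}(x)\|^2\ge s_j^2\|G\|^2-C\mathcal E$. Since $t_j\le S/m$, we have $\pi_{k_*}\asymp S$ and $\sum_{j<k_*}t_js_j^2\ge cS^3$. Summing the increments $t_j\vartheta_j$ yields
$$\mathsf M_{k_*}\ge\sqrt{K_0}+c\Gamma-C\mathcal E .$$

Whatever the lower layers do, $F(U,o)=\int_0^1\langle U,\Phi(uU,o)\rangle\,du$ and $\|U(k)\|\le\pi_k$. Lemma 7 therefore gives
$$u_k\ge\mathsf M_k-C\pi_k\sqrt{\log m/m}. \tag{11}$$
Also, $f_{k+1}-f_k\ge(1-\eta\mathsf H)u_k(\pi_{k+1}-\pi_k)$. For $k\ge k_*$, these two inequalities imply
$$\mathsf M_{k+1}-\mathsf M_k\ge\frac{\pi_{k+1}-\pi_k}{\pi_{k+1}}\big((1-\eta\mathsf H)u_k-\mathsf M_k\big)\ge-C(\pi_{k+1}-\pi_k)\Big(\sqrt{\frac{\log m}m}+\frac{\eta\mathsf H}S\Big).$$
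The total decrease is $O(\mathcal E)$. By (11), $u_k\ge\sqrt{K_0}+c\Gamma-C\mathcal E$ for all $k\ge k_*$. Since $\vartheta_k\ge(1-\eta\mathsf H)u_k^2$, this proves (10). ∎

### C.4 Proof of Theorem 3

The derivative of $q\mapsto q\,\mathbb E\phi'(\sqrt qZ)^2$ at $q=1$ is
$$\psi:=\chi+\mathbb E[Z\phi'\phi'']=\tfrac12\mathbb E[(1+Z^2)\phi'^2]\ge\chi/2>0 .$$

**Lemma 13.** *With probability at least $2/5$, $K_0-\chi\ge c\bar\nu^L/\sqrt m$.*

*Proof.* The vectors $\xi^\ell$ are independent standard Gaussians, apart from the pairing in layer $L$. Put
$$X_\ell=\frac1m\sum_r\big(\phi(\xi_r^\ell)^2-1\big)\quad(\ell<L),\qquad X_L=\frac1m\sum_r\big(a_r^2\phi'(\xi_r^L)^2-\chi\big).$$
Expand each layer's average around $q_{\ell-1}=1$. By Chebyshev's inequality, with probability $1-o(1)$, all the first derivatives are within $\epsilon$ of their means. Hence
$$q_\ell-1=\nu(q_{\ell-1}-1)+X_\ell+O(\alpha_\ell^2),\qquad K_0-\chi=\psi(q_{L-1}-1)+X_L+\tilde O(\alpha_L^2).$$
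Iterating gives
$$K_0-\chi=X_L+\psi\sum_{\ell<L}\nu^{L-1-\ell}X_\ell+\tilde O(\bar\nu^{2L}/m).$$
The main term has variance at least $c\bar\nu^{2L}/m$: use $X_1$ if $\nu>1$, and $X_L$ otherwise. It is a sum of independent centered variables with Lyapunov ratio $O(m^{-1/2})$. The remainder is $o(\bar\nu^L/\sqrt m)$. The Berry–Esseen theorem completes the proof. ∎

For part 1 of Theorem 3, $y=1/\Lambda$ gives $\mathcal E=o(\Gamma+\bar\nu^L/\sqrt m)$. By Lemmas 12 and 13, the gap is at least $c\Lambda^{-1}(\Gamma+\bar\nu^L/\sqrt m)$ with probability at least $1/3$. If $S=2y$, then $\Gamma=4y^2\chi^L/m$. Otherwise $\kappa=\chi$ and $\Gamma=\Lambda^{-2A_0-6}$. Both cases give the claim.

For part 2, the two width conditions force $\kappa=\chi$, so $\Gamma=\min\{4\chi^L/m,\Lambda^{-2A_0-6}\}$. With Lemma 8, they also give $|K_0-\chi|+\mathcal E=o(\Gamma)$. Lemma 12 then bounds the gap below by $c\Gamma$. ∎

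## D Proof of the Risk Lower Bound

Here $\sigma=\tanh$, so $\kappa=\chi>1$ and $0<\nu<1$. In the range of Theorem 5, $\Lambda\asymp L$, and
$$\Delta,\quad \mu^2,\quad m^{-1/2}/\mu^2\qquad\text{are all }O(\Lambda^{6-A/2}). \tag{12}$$

### D.1 Choice of the Second Input

Let $\zeta=\mathbb E\phi'=\mathbb E[Z\phi]$ and $v_0=\mathbb E\tanh^2Z$. Since $v_0<\mathbb E[Z\tanh Z]=1-v_0$, we have $\zeta^2=(1-v_0)^2/v_0\in(\frac12,1)$. As $\phi$ is odd, its Hermite expansion gives $\chi\ge\zeta^2+3(1-\zeta^2)$. Therefore $\zeta^2\chi>1$.

Let $j_*=O(\log\Lambda)$ be the least integer with $(\zeta^2\chi)^{j_*}\ge\Lambda^9$. The limiting correlation of the preactivations in layer $L-j$ is $\bar\varrho_j=\widehat\phi^{\circ(L-1-j)}(\langle x,x'\rangle)$. Choose $x'$ so that $\bar\varrho_{j_*}=1/\Lambda$. Since $\widehat\phi(\varrho)=\zeta^2\varrho+O(\varrho^3)$,
$$\bar\varrho_0=(1+o(1))\zeta^{2j}\bar\varrho_j\quad(j\le j_*),\qquad \lambda:=\frac{K(x,x')}\chi=(1+o(1))\frac{\zeta^2\bar\varrho_0}\chi\ge\Lambda^{-C}.$$

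**Lemma 14.** *With probability $1-o(1)$, the set $\{x,x'\}$ is spread, and*
$$\langle G_{x',x},G\rangle=o(\lambda\|G\|^2),\qquad \langle G_{x,x'},G\rangle\le(2+2\nu+o(1))\lambda\|G\|^2 .$$

*Proof. Step 1: the set is spread.* Put $\varpi_\ell=1-|\varrho_\ell|$. Since $\widehat\phi$ is $\chi$-Lipschitz, $\varpi_0\ge\chi^{-L}/2\ge\Lambda^3\alpha_L^2$. By (1) and $|\widehat\phi(\varrho)|\le|\varrho|$, induction gives $\varpi_\ell\ge(1-1/\Lambda)\varpi_{\ell-1}$. Lemma 8 gives $\varrho_\ell\ge-o(1)$. By (2), $\|o^{\ell-1}(x')-o^{\ell-1}(x)\|^2\le C\varpi_\ell$, and Gaussian tails give
$$\|o^\ell(x')-o^\ell(x)\|_\infty\le C\sqrt{\varpi_\ell\log m/m}.$$
The component of this difference orthogonal to $o^\ell(x)$ obeys the same bound and has length at least $c\sqrt{\varpi_\ell}$. So the range of $\Pi_\ell$ has an orthonormal basis with entries $O(\sqrt{\log m/m})$.

*Step 2: the top layers.* We evaluate (7) in the top $j_*+1$ layers. The projection $\Pi_{\ell-1}p^{\ell-1}$ is determined by
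$$\langle o^{\ell-1}(v),W^{\ell\top}b^\ell\rangle=\langle h^\ell(v),b^\ell\rangle,\qquad v\in\{x,x'\},$$
and the Gram matrix of the two feature vectors is $I+o(1)$.

By Chebyshev's inequality and Lemma 8, averages over neurons may be replaced by their limiting Gaussian expectations, with error $\tilde O(\Delta)$. Linear and quadratic forms in $\Xi^\ell$ may likewise be replaced by their conditional means. There are $O(\log\Lambda)$ such replacements, and each layer multiplies earlier errors by at most a constant. So the deterministic recursions below describe the actual quantities up to $\tilde O(\Delta)=o(1)$, with probability $1-o(1)$.

Let $(h,h')$ be standard Gaussians, with correlation $\bar\varrho_j$ under $\mathbb E_j$. Gaussian integration by parts shows that the projected backward vector in layer $L-j$ is

- $\psi\nu^{j-1}o^{L-j}(x)$ for $H_{x,x}$;
- $u_jo^{L-j}(x)+u_j'o^{L-j}(x')$ for $H_{x,x'}$;
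- the same with $x$ and $x'$ exchanged for $H_{x',x}$.

The coefficients satisfy
$$u_1=\bar\varrho_0\,\mathbb E_0[\phi'''(h)\phi'(h')],\qquad u_1'=\widehat\phi\,'(\bar\varrho_0)+\bar\varrho_0\widehat\phi\,''(\bar\varrho_0),$$
$$u_{j+1}=\nu u_j+u_j'\,\mathbb E_j[\phi''(h)\phi(h')],\qquad u_{j+1}'=\widehat\phi\,'(\bar\varrho_j)u_j' .$$
We have $\mathbb E\phi'''=\mathbb E[Z\phi'']<0$ and $\mathbb E_j[\phi''(h)\phi(h')]=\bar\varrho_j(\zeta\mathbb E[Z\phi'']+o(1))$. Hence $-C\le u_j\le0$ and $u_j'=(1+o(1))\zeta^{2j}$.

Let $I_j,I_j',I_j''$ be the limiting inner products of the vector $b^{L-j}$ of $H_{x,x}$ with those of $H_{x,x},H_{x,x'},H_{x',x}$, respectively. We double them at $j=0$ to account for the pairing. By (7) and $\mathbb Ea_r^4=3$,
$$I_0=6\,\mathbb E[\phi'^2\phi''^2],\qquad I_j=\chi I_{j-1}+\psi^2\nu^{2j-2}\,\mathbb E[\phi^2\phi'^2].$$
Similarly, after dropping the nonpositive term that contains $u_j$,
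$$I_0'=(6+o(1))\bar\varrho_0\zeta\,\mathbb E[\phi'\phi''^2],\qquad I_j'\le\chi I_{j-1}'+(1+o(1))\psi\nu^{j-1}\bar\varrho_0\zeta\,\mathbb E[Z\phi\phi'^2].$$
Finally, $|I_j''|\le\widehat\phi\,'(\bar\varrho_j)|I_{j-1}''|+C$. Since $\zeta^2<1$, this gives $|I_j''|\le C$.

We use Chebyshev's association inequality twice. The function $z/\phi(z)$ increases in $|z|$, while $\phi'$ and the Gaussian density decrease. Taking the weights $\phi^2$ (against Gaussian measure) and $\phi'\phi''^2$ (against Lebesgue measure) gives
$$\mathbb E[Z\phi\phi'^2]\le\zeta\,\mathbb E[\phi^2\phi'^2],\qquad \frac{\mathbb E[\phi'^2\phi''^2]}{\mathbb E[\phi'\phi''^2]}\ge\frac{\int\phi'^2\phi''^2\,dz}{\int\phi'\phi''^2\,dz}=\frac23\phi'(0)\ge\frac{2\chi}{3\zeta}.$$
The integrals are evaluated by substituting $u=\tanh z$. Thus $I_0'\le(\frac32+o(1))\lambda I_0$. After weighting by $\chi^{-j}$ and summing, the additive terms in the two recursions have ratio at most
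$$(1+o(1))\frac{\lambda\chi}\psi\cdot\frac{\chi-\nu^2}{\chi-\nu}\le(2+2\nu+o(1))\lambda,$$
because $\psi\ge\chi/2$ and $\chi\ge1$. Therefore $I_{j_*}'\le(2+2\nu+o(1))\lambda I_{j_*}$.

*Step 3: the remaining layers.* Put $\ell=L-j_*-1$ and $\mathcal J(v)=\partial_\Theta o^\ell(v)$. Lemma 9 gives $\|\mathcal J(v)\|_{op}^2\le R:=\Lambda^6\chi^{L-j_*}/m$. The layers up to $\ell$ contribute $\mathcal J(v)^\top p^\ell$ to $G_{v,v'}$. The other layers contribute only $\tilde O(1/m)\le R$ to inner products.

The law of $\Xi^\ell$ in (7) is unchanged by conditioning on the layers up to $\ell$, and $\|\Pi_\ell p^\ell\|\le C$. The linear and quadratic forms in $\Xi^\ell$ that arise have standard deviation $\tilde O(R/\sqrt m)$. With $\theta=\|\mathcal J(x)\|^2/m\le R$, we obtain
$$\|G\|^2=\theta I_{j_*}+O(R),\qquad \langle G_{x,x'},G\rangle=\theta I_{j_*}'+O(R),\qquad \langle G_{x',x},G\rangle=O(R).$$
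By Lemma 10 and the choice of $j_*$, $\lambda\|G\|^2\ge c\zeta^{2j_*}\chi^L/(\Lambda m)\ge c\Lambda R$. The claims follow. ∎

### D.2 Proof of Theorem 5

*The distribution.* Give $x'$ mass $p=\mu^4/(\Lambda\tau)$ and $x$ mass $1-p$. Let the labels be the values of the top eigenfunction $f_\rho$ of $\mathbf L$, scaled so that $f_\rho(x)=y$. We consider two values $y\in\{1,\Lambda^{-A_0}\}$, with $A_0$ a large constant chosen before $A$.

The top eigenvalue lies in $[(1-p)\chi,\chi]$, so it is at least $1$. The eigenvalue equation gives
$$f_\rho(x')=\lambda f_\rho(x)+O(py). \tag{13}$$
Assumption 3 thus holds with $B=1$. The effective dimension at regularization level $u>0$ is at most $\min\{2,\chi/u\}$, and $\chi\le2$, so Assumption 2 holds with $c_\gamma=2$.

*The trajectory.* Let $\omega_k$ be the total weight that step $k$ places on $x$. By Markov's inequality, $\eta\sum_k(1-\omega_k)\le\mu^4$ with probability at least $1-1/\Lambda$. Put $r_k=y-f_{W(k)}(x)$. The steps have the form of Lemma 11, with $t_k=\eta\omega_kr_k$.

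While that lemma applies with $S=3y$, the outputs are bounded. So $\sum|t_k'|\le C\mu^4\le S\delta_S$, and
$$r_{k+1}=(1-\eta\omega_k\vartheta_k)r_k+O(|t_k'|),\qquad \vartheta_k\in[1,2\chi].$$
This gives $|r_{k+1}|+\sum_{j\le k}|t_j|\le y+C\mu^4\le2y$. The next step has $|t_{k+1}|\le y$, so by induction the lemma applies at all times.

Applying the same recursion to negative parts gives $\sum_k(t_k)_-\le C\mu^4$. It also gives $r_k\ge cy$ for $k<\lceil1/\eta\rceil$. Let $s,z,w$ be the first three elementary symmetric polynomials of the numbers $(t_k)_+$, $k<T$. Then
$$s\asymp y,\qquad z\asymp y^2,\qquad 0\le w\le sz/3 .$$

*The extrapolation error.* We have
$$f_{W(T)}(v)=\int_0^1\big\langle\Phi(uU(T),o_{\Theta(T)}(v)),U(T)\big\rangle\,du,\qquad U(T)=\sum_kt_k\nabla_Uf_{W(k)}(x)+O(\mu^4).$$
By (9), for $v\in\{x,x'\}$,
$$f_{W(T)}(v)=sK^m(v,x)+sz\langle G_{v,x},G\rangle+w\langle G_{x,v},G\rangle+\tilde O(\mu^4+m^{-1/2}).$$
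Put $N=\lambda\|G\|^2\ge\Lambda^{-C}\mu^2$. By (12),
$$\frac{f_{W(T)}(x')-\lambda f_{W(T)}(x)}s=E_0+E_1+o(N),$$
where $E_0=K^m(x',x)-\lambda K^m(x,x)$ does not depend on $y$, and
$$E_1=z\langle G_{x',x}-\lambda G,G\rangle+\frac ws\langle G_{x,x'}-\lambda G,G\rangle .$$
For $y=1$, Lemma 14 and $\nu<1$ give
$$E_1\le-z\Big(1-\frac{1+2\nu}3-o(1)\Big)N\le-cN .$$
For $y=\Lambda^{-A_0}$, we have $E_1=\tilde O(y^2\mu^2)=o(N)$.

Run both experiments with the same initialization, sample inputs and indices. With probability $1-o(1)$, at least one of the two labels gives $|E_0+E_1|\ge cN$. Hence one fixed label does so, together with all the events above, with probability at least $1/3$.

For that label, (13) shows that $|f_{W(T)}(v)-f_\rho(v)|\ge cyN$ at one of the two inputs. Each input has mass at least $p$, so
$$\varepsilon_{\rm risk}(f_{W(T)})\ge cpy^2N^2\ge\frac1{\Lambda^A\tau}\Big(\frac{\chi^L}m\Big)^4. \qquad∎$$
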